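# Optimal Pricing of Information with Many Actions: Censorship Menus under Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells information about a bounded real state to a decision maker who has a private one-dimensional type and possibly a continuum of actions. His payoff is affine in the state. We assume that the curvature of his indirect utility is totally positive of order three and satisfies an equal-stakes condition. These assumptions cover binary-action, logit, probit and linear-quadratic buyers with a private cost. We prove that every menu of experiments can be replaced by a monotone menu of censorships in which *every type pays at least as much*. A censorship discloses one tail of the state and pools the rest. Such menus are therefore optimal for every prior and every type distribution, and optimal payments are single-peaked in the type. Under additional conditions on the value of upgrades, we obtain the optimal prices in closed form. Without equal stakes, a two-parameter family of experiments still suffices.

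## 1 Introduction

Buyers of information often have to decide how much to do, and not only whether to act. A manufacturer buys a demand forecast to set its output. A lender buys a default forecast to choose what share of a pool of applicants to finance. An advertiser buys audience data to choose the scale of a campaign. Each of them knows something that the information seller does not, such as his own cost.

This paper studies which experiments a monopolistic seller (she) should offer to such a buyer (he), and at what prices. Liu, Shen and Xu (2021) solved the problem for a buyer with one active and one passive action. Their optimal mechanism tells the buyer whether the state passes a threshold, and the threshold is a virtual value of his type. We ask what replaces this answer when there are many actions.

For instance, suppose a firm with private unit cost $t$ chooses a scale $a$ and earns $a(x-t)-\kappa(a)$, where $x$ is the unknown market price. If $a\in\{0,1\}$, this is the binary-action problem. If $a$ is continuous, the firm can use much more than a pass-or-fail report.

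Two difficulties then arise. First, a buyer who misreports can also act differently from the type he imitates. With two actions these double deviations are redundant, which is the reduction behind the solution of Liu, Shen and Xu. With many actions that reduction is unavailable. Second, when the scale is bounded, information is worth little to firms with very low or very high costs. The value of an upgrade is then hump-shaped in the type. Single crossing fails, and nothing guarantees that only local incentive constraints matter.

### Main Result

Our two assumptions concern the curvature of the buyer's indirect utility. It must be totally positive of order three, and the types must have equal stakes in a sense defined in Section 2.

Under these assumptions, Theorem 1 shows that any feasible mechanism is dominated, type by type, by a *monotone censorship mechanism*. Low types learn the state only when it lies in a lower tail, and this tail grows with the type. High types learn the state only when it lies in an upper tail, and this tail shrinks with the type. Payments rise and then fall. The prior can be any distribution with bounded support, and the type distribution is unrestricted.

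The proof does not use virtual values or ironing. Its central observation is that the types who prefer any given experiment to a cheaper censorship form an interval. This lets us rebuild an arbitrary menu one price level at a time while controlling all incentive constraints.

Theorem 2 turns this structure into an explicit upper bound on revenue, under continuity hypotheses. The bound is attained by a closed-form tariff in three cases, which parallel the three cases of Liu, Shen and Xu. In the first two, an extreme type is willing to pay for every upgrade. In the third, the market is symmetric and the central type is willing to do so. A firm with quadratic costs always falls in the second case. Outside these cases we determine the form of an optimal mechanism but give no formula for its prices.

Section 5 treats private stakes and private priors. It also shows that some restriction on the decision problem is unavoidable. For a buyer with a private cost and bounded actions, the conclusion of Theorem 1 fails unless the curvature is log-concave.

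### Related Works

**Selling information.** Bergemann, Bonatti and Smolin (2018) study a buyer with a private prior. They solve the case of two types and the case of two states and two actions. Zhong (2018) allows many actions with two states. Under regularity conditions he obtains a menu of simple signals in which uncertain buyers purchase full information. His is the closest predecessor of our structural result, which allows any bounded prior and needs no regularity of the type distribution.

K. H. Yang (2022) solves a different many-action problem, the sale of market segmentations to a price-setting firm. Babaioff, Kleinberg and Paes Leme (2012) and Cai and Velegkas (2021) give algorithms for finite environments. Bergemann, Cai, Velegkas and Zhao (2022) and Kuwahara, Shimizu and Yago (2026) study when one price for full information is approximately or exactly optimal.

**Screening with many products.** Haghpanah and Hartline (2021) and F. Yang (2026) give conditions under which one product, or one chain of products, suffices. F. Yang's conditions are independent of the type distribution, and he applies them to selling information. He assumes that higher types value every product more. This excludes the hump-shaped values considered here, which lead to two chains joined at full information. When values are monotone, our first two pricing cases are close to his results and to the demand-profile method of Wilson (1993). Araujo and Moreira (2010) and Araujo, Parra and Vieira (2026) study screening without single crossing for a one-dimensional allocation.

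**Information design.** We represent experiments by convex functions, following Gentzkow and Kamenica (2016) and Kolotilin, Mylovanov, Zapechelnyuk and Li (2017). Kolotilin, Mylovanov and Zapechelnyuk (2022) characterize when censorship is optimal in persuasion without transfers. The comparison in our Lemma 3(a) is familiar from that literature. Lemma 2 is a form of the variation-diminishing property in Karlin (1968).

## 2 Model and Problem Formulation

### 2.1 The Setup

The state $x$ has a distribution $G$ with bounded support and mean $\bar m$. Let $X=[x_0,x_1]$ be the convex hull of its support. The buyer's private type $t\in T\subseteq\mathbb R$ has distribution $F$ and is independent of $x$.

The buyer's payoff from each action is affine in $x$. His best expected payoff is therefore a function $V(m,t)$ of his posterior mean $m$, and it is convex in $m$. We assume that $V(\cdot,t)$ is continuous on $X$ and that the value of full information,
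$$e(t)=\mathbb E\,V(x,t)-V(\bar m,t),$$
is bounded on $T$.

The *curvature* of type $t$ is a $\sigma$-finite Borel measure $K_t$ on $\mathbb R$ that equals the second derivative of $V(\cdot,t)$ on the interior of $X$. It measures how strongly his decision responds as the posterior mean crosses each point. For subsets of $\mathbb R$, write $Y<Y'$ if every point of $Y$ is below every point of $Y'$.

**Assumption 1 (Total Positivity).** For $n=2,3$, all types $t_1<\dots<t_n$, and all Borel sets $Y_1<\dots<Y_n$ of finite measure under these types, $\det[K_{t_i}(Y_j)]\ge0$.

**Assumption 2 (Equal Stakes).** There are Borel functions $\rho_n:\mathbb R\to[0,\infty)$, concave on $X$, such that $\int\rho_n\,dK_t\to1$ for every $t$.

The case $n=2$ of Assumption 1 is the likelihood-ratio order: higher types are relatively more sensitive to higher states. The case $n=3$ is the usual strengthening that preserves hump shapes. Assumption 2 holds, with a constant $\rho_n$, whenever all the $K_t$ have the same finite positive mass.

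The leading case is the *private-cost model*, with payoff $a(x-t)-\kappa(a)$. Here $V(m,t)=\Phi(m-t)$, where $\Phi(y)=\sup_a\{ay-\kappa(a)\}$. We take $K_t$ to be the measure $\nu=\Phi''$ shifted by $t$. Appendix A verifies both assumptions for the following buyers.

| Buyer | Actions | Cost $\kappa(a)$ | Curvature $\nu$ |
|---|---|---|---|
| Binary | $\{0,1\}$ | $0$ | point mass at $0$ |
| Logit | $[0,1]$ | $\sigma[a\log a+(1-a)\log(1-a)]$ | logistic with scale $\sigma$ |
| Probit | $[0,1]$ | $\kappa'$ is the quantile function of $N(0,\sigma^2)$ | $N(0,\sigma^2)$ |
| Linear-quadratic | $[0,\infty)$ | $a^2/2$ | Lebesgue measure on $[0,\infty)$ |

The payoff $\alpha(q)[t+\beta(q)]$ of Liu, Shen and Xu, with $\beta$ bounded, reduces to the first row. Set $x=\beta(q)$, reweight the prior by $\alpha$, and reverse the sign of $t$.

### 2.2 Mechanism Space

An *experiment* $E$ is any signal about $x$. If it induces the random posterior mean $m$, its value to type $t$ is
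$$w(E,t)=\mathbb E\,V(m,t)-V(\bar m,t).$$
A mechanism assigns an experiment $E_t$ and an upfront payment $p(t)$ to each report. Actions are not contractible.

Multi-round protocols add nothing when $x$ and $t$ are independent. The seller can charge each type his expected total payment in advance and then show him the transcript (Babaioff et al. 2012, Theorem 3.1; Liu et al. 2021, Lemma 1). This argument does not depend on the number of actions.

### 2.3 Formulating the Pricing Problem

A mechanism is *feasible* if, for all $t,t'\in T$,
$$s(t):=w(E_t,t)-p(t)\ \ge\ \max\{0,\ w(E_{t'},t)-p(t')\}.$$
Since $w$ is evaluated at the buyer's best response, this includes all double deviations. Let $\mathrm{Rev}^*$ be the supremum of $\int p\,dF$ over feasible mechanisms with measurable payments.

Associate with $E$ the convex function $I_E(y)=\mathbb E(y-m)^+$. Let $I_0$ and $I_1$ correspond to no information and full information. Jensen's inequality gives $I_0\le I_E\le I_1$, and all three agree outside the interior of $X$. Taylor's formula for $V(\cdot,t)$ around $\bar m$ gives
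$$w(E,t)=\int (I_E-I_0)\,dK_t. \tag{1}$$

## 3 The Optimal Mechanism

Let $Q:[0,1]\to X$ be the quantile function of $G$, with $Q(0)=x_0$. Write $x=Q(\omega)$, where the rank $\omega$ is uniform on $[0,1]$. If $G$ has atoms, the seller generates $\omega$ by randomizing.

**Definition 1 (Censorships).** For $z\in[0,1]$, the experiment $L_z$ discloses $x$ if $\omega\le z$ and otherwise sends one pooled message. The experiment $R_z$ discloses $x$ if $\omega\ge1-z$ and otherwise sends one pooled message. We join these two chains into one path:
$$C_\zeta=L_\zeta\quad(0\le\zeta\le1),\qquad C_\zeta=R_{2-\zeta}\quad(1\le\zeta\le2).$$

Both ends of the path are uninformative, and $C_1$ is full information.

**Definition 2 (Monotone Censorship Mechanisms).** A mechanism is a monotone censorship mechanism if $E_t=C_{\zeta(t)}$ for a nondecreasing function $\zeta:T\to[0,2]$.

In a feasible mechanism, a more informative experiment cannot be cheaper. The payment of a feasible monotone censorship mechanism is therefore nondecreasing where $\zeta\le1$ and nonincreasing where $\zeta\ge1$. We call a payment rule that weakly rises and then weakly falls *single-peaked*.

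**Theorem 1 (Optimality of Monotone Censorship).** *Suppose Assumptions 1 and 2 hold.*

1. *For every feasible mechanism with payments $p$, there is a feasible monotone censorship mechanism with payments $p'(t)\ge\max\{p(t),0\}$ for every $t\in T$.*
2. *For every $F$, some monotone censorship mechanism attains $\mathrm{Rev}^*$. The payment rule of every optimal mechanism agrees $F$-almost everywhere with a single-peaked one.*

To describe prices, let $m_z=\mathbb E[x\mid\omega>z]$ and $n_z=\mathbb E[x\mid\omega<1-z]$ be the pooled means for $z<1$. Define
$$\mu_L(z,t)=\int_{[Q(z),\,m_z]}(y-Q(z))\,K_t(dy),\qquad \mu_R(z,t)=\int_{[n_z,\,Q(1-z)]}(Q(1-z)-y)\,K_t(dy).$$
Lemma 1 below shows that these are the marginal values of an upgrade along each chain.

**Definition 3 (Upgrade Prices).** Fix $c\in[0,1]$. If $\max_t\,(c-F(t))\mu_L(z,t)$ is positive, let $t_L(z)$ be the largest maximizer and set $\pi_L^c(z)=\mu_L(z,t_L(z))$. Otherwise set $\pi_L^c(z)=0$. Define $\pi_R^c(z)$ in the same way from the smallest maximizer of $(F(t)-c)\mu_R(z,t)$. Finally, let
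$$\Lambda(c)=\int_0^1\max_{t}\,(c-F(t))\mu_L(z,t)\,dz+\int_0^1\max_{t}\,(F(t)-c)\mu_R(z,t)\,dz .$$

Call the market *symmetric* if $G$ and $F$ are symmetric about $0$ and $K_{-t}$ is the reflection of $K_t$.

**Theorem 2 (Optimal Prices).** *Suppose Assumptions 1 and 2 hold. Suppose also that $F$ is atomless with support $T=[\underline t,\bar t]$, and that $\mu_L(z,\cdot)$ and $\mu_R(z,\cdot)$ are finite and continuous for each $z<1$. Then $\mathrm{Rev}^*\le\Lambda(c)$ for all $c\in[0,1]$. Moreover:*

1. *If $\pi_L^1(z)\le\mu_L(z,\bar t)$ for all $z$, it is optimal to offer each $L_z$ at the price $\int_0^z\pi_L^1$, and $\mathrm{Rev}^*=\Lambda(1)$. The condition holds whenever $\mu_L$ is nondecreasing in $t$.*
2. *If $\pi_R^0(z)\le\mu_R(z,\underline t)$ for all $z$, it is optimal to offer each $R_z$ at the price $\int_0^z\pi_R^0$, and $\mathrm{Rev}^*=\Lambda(0)$. The condition holds whenever $\mu_R$ is nonincreasing in $t$.*
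3. *If the market is symmetric and $\pi_L^{1/2}(z)\le\mu_L(z,0)$ for all $z$, it is optimal to offer both $L_z$ and $R_z$ at the price $\int_0^z\pi_L^{1/2}$, and $\mathrm{Rev}^*=\Lambda(1/2)$.*

**Remark 1.** The first part of Theorem 1 does not involve $F$. Monotone censorship therefore loses nothing under any objective that is increasing in the payment rule, such as worst-case revenue over a family of type distributions.

**Remark 2.** For a binary-action buyer with $Q(z)\le t\le m_z$, the experiment $L_z$ works as a threshold test, and $\mu_L(z,t)=t-Q(z)$. If $F$ has a density $f$, the first-order condition in Definition 3 reads $Q(z)=t-(c-F(t))/f(t)$. This is the mixed virtual value of Liu, Shen and Xu, from whom we take the idea of the constant $c$.

### 3.1 Two Examples

**A firm choosing its output.** Take the linear-quadratic buyer, with $F$ as in Theorem 2. Since $K_t$ is Lebesgue measure on $[t,\infty)$, the function $\mu_R$ is nonincreasing in $t$. Case 2 therefore applies for every prior.

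Suppose $G$ is atomless with support $X$. Write $\theta=Q(1-z)$ and $M(\theta)=\mathbb E[x\mid x\le\theta]$. Then
$$\mathrm{Rev}^*=\frac12\int\max_t\ F(t)\Big(\big(\theta-\max\{t,M(\theta)\}\big)^+\Big)^2\,dG(\theta).$$
Suppose further that $F$ has a continuous positive density $f$ and that $\psi(t)=t+2F(t)/f(t)$ is strictly increasing. The maximand increases for $t<M(\theta)$. For $M(\theta)<t<\theta$, its derivative is $f(t)(\theta-t)(\theta-\psi(t))$. So an interior type $t$ buys the upgrade at $\theta$ exactly when $M(\theta)\ge t$ or $\theta\ge\psi(t)$. He is told the state whenever it exceeds
$$\theta(t)=\min\Big\{t+\frac{2F(t)}{f(t)},\ M^{-1}(t)\Big\},$$
where $M^{-1}(t)=\inf\{\theta:M(\theta)\ge t\}$ and $\inf\emptyset=\infty$. Relative to the usual virtual cost $t+F/f$, the first term doubles the distortion. The second term keeps the pooled message from inducing any production.

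**A two-sided market.** Take the probit buyer. Let $G$ be any symmetric distribution on $[-d,d]$, and let $F$ be uniform on $[-\bar t,\bar t]$. Assume $\bar t\ge2d$ and $\sigma^2\ge6d^2$.

Whenever $\mu_L(z,\cdot)$ is nonzero, $\partial_t\log\mu_L\le(d-t)/\sigma^2$. For $t\in(-2d,0)$, the logarithmic derivative of $(\tfrac12-F(t))\mu_L(z,t)$ is thus at most $1/t+3d/\sigma^2<0$. Hence $t_L(z)\le-2d$. Every point of $[-d,d]$ is then at least as close to $0$ as to $t_L(z)$, so $\pi_L^{1/2}(z)\le\mu_L(z,0)$ and Case 3 applies. Low-cost buyers purchase disclosure of bad states, and high-cost buyers purchase disclosure of good states.

### 3.2 The Gain from Information Discrimination

Consider Case 2 with $\mu_R$ nonincreasing in $t$. A seller limited to one experiment sells full information and earns $\max_t\int_0^1F(t)\mu_R(z,t)\,dz$. The optimal revenue is the same expression with the maximum inside the integral. A single price is therefore optimal if and only if one type maximizes $F(t)\mu_R(z,t)$ for almost every $z$.

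In the first example, let $x$ and $t$ be uniform on $[0,1]$. A type $t\le\frac12$ learns the state when $x\ge2t$ and pays $(1-8t^3)/24$. Higher types buy nothing. Revenue is $1/64$, which is $2^{1/3}$ times the revenue of the best single price.

## 4 Proof of the Main Theorems

We first establish two comparison properties of censorships. We then use them to rebuild an arbitrary menu, and finally derive the prices.

Reflecting both states and types preserves the assumptions and exchanges $L$ with $R$. We therefore prove statements for $L$ and use their mirror images freely. An *interval of $T$* is the intersection of $T$ with a possibly empty interval.

### 4.1 Useful Properties of Censorships

Let $\Delta_z(y)=(y-Q(z))\,\mathbf 1\{Q(z)\le y\le m_z\}$, so that $\mu_L(z,t)=\int\Delta_z\,dK_t$.

**Lemma 1 (Shape of a Censorship).** *For $z<1$, the function $I_{L_z}$ equals $I_1$ on $(-\infty,Q(z)]$, is affine on $[Q(z),m_z]$, and equals $I_0(y)=y-\bar m$ on $[m_z,\infty)$. Moreover,*
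$$w(L_z,t)=\int_0^z\mu_L(z',t)\,dz'.$$
*In particular, $w(L_z,t)$ is continuous and nondecreasing in $z$.*

*Proof.* We have
$$I_{L_z}(y)=\int_0^z(y-Q(\omega))^+d\omega+\Big(\int_z^1(y-Q(\omega))\,d\omega\Big)^+,$$
which gives the stated shape. For fixed $y$, this is absolutely continuous in $z$. Its derivative is almost everywhere
$$(y-Q(z))^+-(y-Q(z))\mathbf 1\{y>m_z\}=\Delta_z(y).$$
Now apply (1) and Tonelli's theorem. ∎

Say that a function has *pattern* $(+,-)$ if $\mathbb R$ splits into intervals $Y_1<Y_2$, possibly empty, on which it is nonnegative and nonpositive respectively. The pattern $(-,+,-)$ is defined in the same way.

**Lemma 2 (Signs).** *Suppose Assumption 1 holds. Let $h(t)=\int\varphi\,dK_t$, where $\varphi$ is integrable for the types involved.*

*(a) If $\varphi$ has pattern $(+,-)$, $t_1<t_2$ and $h(t_1)<0$, then $h(t_2)\le0$.*

*(b) If $\varphi$ has pattern $(-,+,-)$, there are no types $t_1<t_2<t_3$ with $h(t_1)>0$, $h(t_2)<0$ and $h(t_3)>0$.*

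*(c) Suppose Assumption 2 also holds, and $\{\varphi>\rho\}$ is an interval for every $\rho\ge0$ that is concave on $X$. Then $\{t:h(t)\ge d\}$ is an interval of $T$ for every $d>0$.*

*Proof.* Let $H_{ij}=\int_{Y_j}|\varphi|\,dK_{t_i}$. By Assumption 1, multilinearity and approximation by simple functions, all minors of $H$ are nonnegative.

(a) We have $H_{11}<H_{12}$ and $H_{12}H_{21}\le H_{11}H_{22}$. Hence $H_{21}\le H_{22}$.

(b) The vector $(h(t_i))_i$ equals $Hv$, where $v=(-1,1,-1)^\top$. Let $D_{ij}\ge0$ be the minor obtained by deleting row $i$ and column $j$. If $h$ has the stated signs, the identity $\operatorname{adj}(H)Hv=(\det H)v$ gives
$$\sum_iD_{ij}\,|h(t_i)|=-\det H\le0\qquad(j=1,2,3).$$
So every $D_{ij}$ vanishes, and $H$ has rank at most one. Its rows are then nonnegative multiples of one vector. Thus $Hv$ cannot have both a positive and a negative entry, a contradiction.

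(c) Suppose $t_1<t_2<t_3$ and $h(t_1),h(t_3)\ge d>h(t_2)$. Choose $d'$ strictly between $\max\{h(t_2),0\}$ and $d$. The function $\varphi-d'\rho_n$ has pattern $(-,+,-)$, and for large $n$ its integrals contradict (b). ∎

**Lemma 3 (Comparison with a Censorship).** *Let $E$ be any experiment.*

*(a) Under Assumption 1, if $w(L_z,t)<w(E,t)$, then $w(L_z,t')\le w(E,t')$ for all $t'>t$. The same holds for $R_z$ and all $t'<t$.*

*(b) Under Assumptions 1 and 2, for every censorship $C$ and every $d>0$, the set $\{t:w(E,t)-w(C,t)\ge d\}$ is an interval of $T$.*

*Proof.* Both claims are trivial when the censorship is full information, so consider $L_z$ with $z<1$.

(a) By Lemma 1, $I_{L_z}-I_E$ is nonnegative on $(-\infty,Q(z)]$, concave on $[Q(z),m_z]$, and nonpositive on $[m_z,\infty)$. It therefore has pattern $(+,-)$. Apply (1) and Lemma 2(a).

(b) Let $\rho\ge0$ be concave on $X$. The function $I_E-I_{L_z}-\rho$ is nonpositive on $(-\infty,Q(z)]$ and on $[x_1,\infty)$. It is convex on each of $[Q(z),m_z]$ and $[m_z,x_1]$, because $I_{L_z}$ is affine on each. If it is positive at a point, convexity makes it positive on the whole segment from that point to $m_z$. Its positive set is thus an interval. Apply (1) and Lemma 2(c). ∎

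### 4.2 Deriving the Monotone Mechanism

The next lemma is the main step. It raises the payment rule to its smallest single-peaked nonnegative majorant. It then finds censorships under which no type wants an entry that costs the same as his own or less.

**Lemma 4 (Rebuilding a Menu).** *Suppose Assumptions 1 and 2 hold, $T$ is finite, and $(E_t,p(t))_{t\in T}$ is feasible. There are a nondecreasing $\zeta$ and payments $\tilde p\ge\max\{p,0\}$ with the following property. Each type $t$ weakly prefers the entry $(C_{\zeta(t)},\tilde p(t))$ to not buying, and to the entry of every type $t'$ with $\tilde p(t')\le\tilde p(t)$. If $\tilde p$ is not identically zero, some type has $\zeta(t)=1$.*

*Proof.* If no payment is positive, take $\zeta=0$ and $\tilde p=0$. Otherwise let $P_1<\dots<P_k$ be the distinct positive payments. Let $l_i$ and $r_i$ be the smallest and largest types that pay at least $P_i$, and set $J_i=T\cap[l_i,r_i]$. Then $J_1\supseteq\dots\supseteq J_k$. For $i<k$, split $J_i\setminus J_{i+1}$ into
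$$A_i=\{t\in J_i:t<l_{i+1}\},\qquad B_i=\{t\in J_i:t>r_{i+1}\}.$$

We build a menu in stages, starting from the single entry $(L_0,0)$. Stage $i$ adds at most two censorships, both priced at $P_i$. Let $u_i(t)\ge0$ be type $t$'s best surplus from the entries present after stage $i$. With $s$ denoting surplus in the original mechanism, we maintain
$$u_i(t)\le s(t)\quad\text{for all }t\in J_{i+1}. \tag{2}$$
This holds for $i=0$. Suppose it holds for $i-1$. Say that type $t$ *accepts* an experiment $E$ if $w(E,t)-P_i\ge u_{i-1}(t)$.

*Step 1: every type in $J_i$ accepts full information.* For $t\in\{l_i,r_i\}$,
$$e(t)-P_i\ge w(E_t,t)-p(t)=s(t)\ge u_{i-1}(t).$$
So for each earlier entry $(C,P)$, the inequality $e(t)-w(C,t)\ge P_i-P>0$ holds at both ends of $J_i$. By Lemma 3(b), it holds throughout $J_i$.

If $i=k$, add full information at price $P_k$, assign it to $J_k$, and stop. Otherwise continue.

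*Step 2: choose the new entries.* Suppose $A_i\ne\emptyset$. Then $l_i\in A_i$ and $p(l_i)=P_i$. Let $z_i$ be the smallest $z$ such that every type in $A_i$ accepts $L_z$. It exists by Step 1 and Lemma 1, and it is positive because $P_i>0$. We claim that
$$w(L_{z_i},\tau)-P_i\le s(\tau)\quad\text{for all }\tau\in J_{i+1}. \tag{3}$$
By continuity, it is enough to prove this with any $z<z_i$ in place of $z_i$. Some type in $A_i$ rejects $L_z$, and there are two cases.

- *Type $l_i$ rejects $L_z$.* Then
$$w(L_z,l_i)-P_i<u_{i-1}(l_i)\le s(l_i)=w(E_{l_i},l_i)-P_i.$$
Lemma 3(a) and the original incentive constraint give
$$w(L_z,\tau)-P_i\le w(E_{l_i},\tau)-P_i\le s(\tau).$$

- *Type $l_i$ accepts $L_z$, but some $t\in A_i$ rejects it.* Then $t$ strictly prefers some earlier entry $(C,P)$. The inequality $w(L_z,\cdot)-w(C,\cdot)\ge P_i-P$ holds at $l_i$ and fails at $t$. Since $l_i<t<\tau$, Lemma 3(b) shows that it also fails at $\tau$. Hence
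$$w(L_z,\tau)-P_i<w(C,\tau)-P\le u_{i-1}(\tau)\le s(\tau).$$

This proves (3). If $B_i\ne\emptyset$, the mirror argument gives an experiment $R_{z_i'}$ that all of $B_i$ accepts and that also satisfies (3).

*Step 3: separate the two new entries.* This step is needed only if $A_i$ and $B_i$ are both nonempty. Suppose some type in $A_i$ strictly prefers $R_{z_i'}$ to $L_{z_i}$. Raise $z_i$ to the smallest value at which all of $A_i$ weakly prefers $L_{z_i}$.

For every smaller $z$, some type in $A_i$ strictly prefers $R_{z_i'}$ to $L_z$. By Lemma 3(a) and continuity, every type above $A_i$ weakly prefers $R_{z_i'}$ to the new $L_{z_i}$. Thus (3) still holds, and the types in $B_i$ weakly prefer their own entry.

If no type in $A_i$ strictly prefers $R_{z_i'}$, but some type in $B_i$ strictly prefers $L_{z_i}$, make the mirror adjustment.

Now assign $(L_{z_i},P_i)$ to $A_i$ and $(R_{z_i'},P_i)$ to $B_i$, and add the assigned entries to the menu. By (3), condition (2) holds for $i$. This completes the stage.

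Finally, give the types below $J_1$ the index $\zeta=0$ and the types above $J_1$ the index $\zeta=2$, both at price zero. Every type now pays at least $\max\{p(t),0\}$ and has the required preferences. If $A_i$ and $A_j$ are nonempty and $i<j$, a type in $A_j$ weakly prefers $(L_{z_j},P_j)$ to the cheaper entry $(L_{z_i},P_i)$. This forces $z_j>z_i$. The same holds on the other side, so $\zeta$ is nondecreasing. ∎

*Proof of Theorem 1.* First let $T$ be finite. Apply Lemma 4, and let each type switch to his favorite entry if he strictly prefers it to his own. The result is a feasible mechanism that uses only censorships. Any type who switches pays strictly more than before.

Consider the set of feasible mechanisms that use only censorships, not necessarily monotonically, and charge at least $\max\{p,0\}$. We have just shown that it is nonempty. By Lemma 1, it is a closed subset of the compact space
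$$\prod_{t\in T}\Big([0,2]\times[\max\{p(t),0\},\,e(t)]\Big). \tag{4}$$
Choose a member that maximizes the sum of payments, and apply Lemma 4 to it. No type can want to switch, since that would produce a member with a larger sum. The monotone assignment given by the lemma is therefore feasible.

For general $T$, the space (4) is compact by Tychonoff's theorem. Each participation, incentive or monotonicity constraint defines a closed subset and involves at most two types. By the finite case, any finitely many of these constraints can be met together. Hence all of them can, which proves part 1.

For part 2, use part 1 to choose feasible monotone censorship mechanisms $(\zeta_n,p_n)$ with $p_n\ge0$ whose revenues tend to $\mathrm{Rev}^*$. The $\zeta_n$ are monotone, and the $p_n$ are single-peaked and uniformly bounded. By Helly's selection theorem, a subsequence converges pointwise. The limit is feasible and monotone, and it earns $\mathrm{Rev}^*$ by dominated convergence. If $p$ is any optimal payment rule, the rule $p'\ge p$ from part 1 must equal it almost everywhere. ∎

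### 4.3 Deriving the Prices

*Proof of Theorem 2.* **The upper bound.** Take an optimal mechanism with bounded single-peaked payments, and restrict it to the types $\tau_j=F^{-1}(j/n)$, $j=1,\dots,n$. Their average payment tends to $\mathrm{Rev}^*$.

Apply the finite construction above to obtain a feasible monotone mechanism on these types, with weakly larger payments $p_j$ and indices $\zeta_j$. We may assume that some payment is positive, so that $\zeta_h=1$ for some $h$. Put $p_0=p_{n+1}=0$ and $\zeta_0=0$. Summation by parts gives
$$\frac1n\sum_{j=1}^np_j=\sum_{j=1}^h(p_j-p_{j-1})\Big(c-\frac{j-1}n\Big)+\sum_{j=h}^n(p_j-p_{j+1})\Big(\frac jn-c\Big).$$
For $j\le h$, feasibility and Lemma 1 give
$$0\le p_j-p_{j-1}\le\int_{\zeta_{j-1}}^{\zeta_j}\mu_L(z,\tau_j)\,dz.$$
Also $c-\frac{j-1}n\le(c-F(\tau_j))^++\frac1n$, and the maxima in $\Lambda(c)$ are nonnegative. The first sum is therefore at most the first integral in $\Lambda(c)$ plus $p_h/n$. In the same way, the second sum is at most the second integral. Letting $n\to\infty$ gives $\mathrm{Rev}^*\le\Lambda(c)$.

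**Attaining the bound.** Let $F(t_c)=c$, write $\pi=\pi_L^c$, and suppose that
$$\pi(z)\le\mu_L(z,t_c)\quad\text{for all }z. \tag{5}$$
Let $g(z,t)=(c-F(t))\mu_L(z,t)$ and $Z=\{z:\max_tg(z,t)>0\}$. On $Z$ we have $t_L(z)<t_c$.

We first show that $t_L$ is nondecreasing on $Z$. Suppose $z<z'$ but $\tau'=t_L(z')<t_L(z)=\tau$. Then $g(z,\tau')\le g(z,\tau)$ and $0\le g(z',\tau)<g(z',\tau')$, with $g(z,\tau)>0$. So there is $\lambda>0$ such that $\mu_L(z,\cdot)-\lambda\mu_L(z',\cdot)$ is negative at $\tau'$ and positive at $\tau$. However, $\Delta_z-\lambda\Delta_{z'}$ is nonnegative up to $Q(z')$, nonpositive beyond $m_z$, and affine on $[Q(z'),m_z]$ if that interval is nonempty. It has pattern $(+,-)$, which contradicts Lemma 2(a).

Next, $\{\Delta_z>\rho\}$ is an interval for every $\rho\ge0$ that is concave on $X$. Indeed, $\Delta_z-\rho$ is convex on $[Q(z),m_z]$ and nonpositive outside $(Q(z),m_z]$. By Lemma 2(c), the upper level sets of $\mu_L(z,\cdot)$ at positive levels are intervals.

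Now offer each $L_z$ at the price $\int_0^z\pi$, and fix a type $t<t_c$. His net marginal gain is $\mu_L(z,t)-\pi(z)$.

- If $z\notin Z$, both terms are zero.
- If $z\in Z$ and $t_L(z)\le t$, the gain is nonnegative, by (5) and the interval property.
- If $z\in Z$ and $t_L(z)>t$, the gain is nonpositive, because $g(z,t)\le g(z,t_L(z))\le(c-F(t))\pi(z)$.

Since $t_L$ is nondecreasing, it is optimal for him to buy up to $\sup\{z\in Z:t_L(z)\le t\}$, where $\sup\emptyset=0$. The revenue from the types below $t_c$ is then
$$\int_Z\pi(z)\big(c-F(t_L(z))\big)\,dz,$$
which is the first integral in $\Lambda(c)$. Type $t_c$ has probability zero and may take any favorite entry.

For $c=1$ the second integral in $\Lambda(c)$ vanishes, which proves Case 1. Case 2 is its mirror image.

In Case 3, $t_c=0$ and $w(R_z,t)=w(L_z,-t)$. Suppose a type $t<0$ strictly preferred $R_z$ to $L_z$. By symmetry, type $-t$ would strictly prefer $L_z$ to $R_z$, contradicting Lemma 3(a). So negative types have no reason to leave the chain $L$, and positive types have no reason to leave the chain $R$. The two sides together pay $\Lambda(1/2)$. ∎

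## 5 Generalizations

### 5.1 Private Stakes

We now drop Assumption 2. We also let the buyer privately know a scale $\gamma>0$, so that he values $E$ at $\gamma w(E,t)$. The pair $(\gamma,t)$ may have any joint distribution.

A *window experiment* discloses $x$ when $\omega\in[z,z']$, and otherwise reports only whether $\omega$ is below or above this window. A *noisy threshold test* reports, with some probability, whether $\omega\le q$. With the remaining probability it sends an independent report with the same distribution.

**Theorem 3.** *Suppose Assumption 1 holds. For every experiment $E$ and type $t$, there is a window experiment or noisy threshold test $E'$ such that*
$$w(E',t)=w(E,t),\qquad w(E',t')\le w(E,t')\quad\text{for all }t'\in T.$$
*Consequently, every feasible mechanism for the types $(\gamma,t)$ can be replaced by one that uses only these experiments and has the same payments and surpluses.*

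*Proof.* Define experiments $W_{q,r}$ for $q\in[0,1]$ and $r\in[-1,1]$. For $r\ge0$, use the window $[z,z']=[q-rq,\ q+r(1-q)]$. Its convex function is
$$\Big(\int_0^z(y-Q)\Big)^++\int_z^{z'}(y-Q)^++\Big(\int_{z'}^1(y-Q)\Big)^+ .$$
For $r\le0$, use the noisy test at $q$ that is truthful with probability $1+r$. Its convex function is
$$\max\Big\{I_0(y),\ q(y-\bar m)+(1+r)\Big(q\bar m-\int_0^qQ\Big)\Big\}.$$
The two definitions agree at $r=0$. By (1) and dominated convergence, $w(W_{q,r},t)$ is continuous in $(q,r)$. It is nondecreasing in $r$, from $0$ at $r=-1$ to $e(t)$ at $r=1$. Also $W_{0,r}=L_{r^+}$ and $W_{1,r}=R_{r^+}$.

Each difference $I_{W_{q,r}}-I_E$ has pattern $(-,+,-)$. For a noisy test, its positive set is where an affine function exceeds the convex function $I_E$, and this is an interval. For a window, it is nonnegative on $[Q(z),Q(z')]$. On each side it is concave out to the pooled mean and nonpositive beyond it.

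If $w(E,t)=0$, take $E'$ uninformative. Otherwise, let $U_-$ be the set of $q$ for which some $r$ and some $t'<t$ satisfy
$$w(W_{q,r},t)<w(E,t),\qquad w(W_{q,r},t')>w(E,t').$$
Define $U_+$ in the same way with $t'>t$. Both sets are open in $[0,1]$. They are disjoint: if $q$ belonged to both, the larger of the two values of $r$ would contradict Lemma 2(b). By Lemma 3(a), $0\notin U_+$ and $1\notin U_-$. Since $[0,1]$ is connected, some $q$ belongs to neither set.

For this $q$, let $r^*>-1$ be the smallest $r$ with $w(W_{q,r},t)=w(E,t)$. For each $r<r^*$, no type values $W_{q,r}$ above $E$. By continuity, $E'=W_{q,r^*}$ has the required properties.

Making this replacement in each type's entry preserves his surplus and makes no deviation more attractive. ∎

### 5.2 Correlated State and Buyer Type

Theorem 1 also applies to private priors over a binary state, as in Bergemann et al. (2018) and Zhong (2018). Here we restrict the seller to menus with upfront prices, as Bergemann et al. do. Multi-round protocols can earn more in this setting.

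Let $x\in\{0,1\}$, and let $t\in(0,1)$ be the buyer's prior probability of state $0$. All types share a continuous value function $\Psi(b)$, where $b$ is the posterior probability of state $1$. We consider the beta family of proper scoring rules (Buja, Stuetzle and Shen 2005), for which
$$\Psi''(b)=b^{\alpha-1}(1-b)^{\beta-1}.$$
Up to scale, $\alpha=\beta=1$ is the quadratic score and $\alpha=\beta=0$ is the logarithmic score.

**Proposition 1.** *If $\alpha,\beta>0$ or $\alpha=\beta=0$, the conclusions of Theorem 1 hold among menus with upfront prices, for every distribution of priors.*

Each type thus receives an experiment that discloses one of the two states with some probability and is otherwise silent.

*Proof.* Describe each signal by the posterior $m$ that it would induce under the uniform prior $G$. Put $D=(1-t)m+t(1-m)$. For type $t$, the signal is $2D$ times as likely as under $G$, and it induces the posterior $b=(1-t)m/D$. His values are therefore those of Section 2 with $V(m,t)=2D\,\Psi(b)$. Differentiating twice gives the curvature density on $(0,1)$:
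$$V_{mm}=\frac{2\,(1-t)^{\alpha+1}t^{\beta+1}\,m^{\alpha-1}(1-m)^{\beta-1}}{D^{\alpha+\beta+1}}.$$
Up to positive factors that depend on $t$ alone or $m$ alone, this is $\big(\frac t{1-t}+\frac m{1-m}\big)^{-(\alpha+\beta+1)}$. Assumption 1 follows from Appendix A.

If $\alpha,\beta>0$, changing variables from $m$ to $b$ gives
$$\int m\,dK_t=2t\int_0^1b\,\Psi''(b)\,db,\qquad\int(1-m)\,dK_t=2(1-t)\int_0^1(1-b)\Psi''(b)\,db.$$
So a function $\rho$ that is positive and affine on $[0,1]$ satisfies $\int\rho\,dK_t=1$ for all $t$.

If $\alpha=\beta=0$, the density is asymptotic to $2(1-t)/m$ near $0$ and to $2t/(1-m)$ near $1$. Assumption 2 then holds with $\rho_n(m)=\min\{1,nm,n(1-m)\}/(2\log n)$ on $[0,1]$. ∎

### 5.3 A Necessary Condition

The next result, proved in Appendix B, limits any further extension of Theorem 1.

**Proposition 2.** *Consider the private-cost model with a bounded action set. Suppose $\nu$ is nonzero, is not a point mass, and has no log-concave density. Then there are a prior on at most three states and a distribution on three types for which no optimal mechanism has single-peaked payments.*

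In particular, the conclusion of Theorem 1 fails for some prior and type distribution whenever this model has finitely many actions and at least three of them are sometimes uniquely optimal. For shifts of a density, log-concavity is total positivity of order two. So in this model order two is necessary and order three is sufficient. We have not located the exact boundary between them.

## References

Araujo, A. and H. Moreira (2010). Adverse selection problems without the Spence–Mirrlees condition. *Journal of Economic Theory* 145.

Araujo, A., C. Parra and S. Vieira (2026). Monotone allocations without single-crossing: When to bunch and when to jump. arXiv:2608.19474.

Babaioff, M., R. Kleinberg and R. Paes Leme (2012). Optimal mechanisms for selling information. *EC 2012*. arXiv:1204.5519.

Bergemann, D., A. Bonatti and A. Smolin (2018). The design and price of information. *American Economic Review* 108.

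Bergemann, D., Y. Cai, G. Velegkas and M. Zhao (2022). Is selling complete information (approximately) optimal? *EC 2022*. arXiv:2202.09013.

Buja, A., W. Stuetzle and Y. Shen (2005). Loss functions for binary class probability estimation and classification: Structure and applications. Working paper.

Cai, Y. and G. Velegkas (2021). How to sell information optimally: An algorithmic study. *ITCS 2021*. arXiv:2011.14570.

Gentzkow, M. and E. Kamenica (2016). A Rothschild–Stiglitz approach to Bayesian persuasion. *American Economic Review, Papers and Proceedings* 106.

Haghpanah, N. and J. Hartline (2021). When is pure bundling optimal? *Review of Economic Studies* 88.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory of Probability and Its Applications* 1.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kolotilin, A., T. Mylovanov and A. Zapechelnyuk (2022). Censorship as optimal persuasion. *Theoretical Economics* 17.

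Kolotilin, A., T. Mylovanov, A. Zapechelnyuk and M. Li (2017). Persuasion of a privately informed receiver. *Econometrica* 85.

Kuwahara, K., K. Shimizu and A. Yago (2026). When is posted pricing optimal for selling information? arXiv:2612.03040.

Liu, S., W. Shen and H. Xu (2021). Optimal pricing of information. *EC 2021*.

Wilson, R. (1993). *Nonlinear Pricing*. Oxford University Press.

Yang, F. (2026). Screening frontiers. arXiv:2602.20087.

Yang, K. H. (2022). Selling consumer data for profit: Optimal market-segmentation design and its consequences. *American Economic Review* 112.

Zhong, W. (2018). Selling information. arXiv:1809.06770.

## Appendix A: Verifying the Assumptions

If $K_t$ has density $k(t,y)$, then $\det[K_{t_i}(Y_j)]$ is the integral of $\det[k(t_i,y_j)]$ over $Y_1\times\dots\times Y_n$. It is therefore enough that the latter determinants are nonnegative. This property survives increasing changes of variable and multiplication by positive functions of one variable.

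The kernel $e^{ty}$ is totally positive of every order (Karlin 1968), which covers the probit buyer. For $u,v,\eta>0$,
$$(u+v)^{-\eta}=\frac1{\Gamma(\eta)}\int_0^\infty e^{-\xi u}e^{-\xi v}\xi^{\eta-1}\,d\xi .$$
By the Cauchy–Binet formula, each minor of this kernel is an integral of products $\det[e^{-\xi_lu_i}]\det[e^{-\xi_lv_j}]$. The two factors have the same sign, so the minor is nonnegative. This covers Section 5.2. With $\eta=2$, $u=e^{t/\sigma}$ and $v=e^{y/\sigma}$, it also covers the logit buyer.

For the binary and linear-quadratic buyers, the matrices $[\mathbf 1\{t_i\in Y_j\}]$ and $[\mathbf 1\{y_j\ge t_i\}]$ have determinant $0$ or $1$.

For the first three buyers in the table, every $K_t$ has mass one, so Assumption 2 holds with $\rho_n=1$. For the linear-quadratic buyer, take $\rho_n=\mathbf 1_{[n,n+1]}$ with $n>x_1$.

## Appendix B: Proof of Proposition 2

The argument is in the spirit of Ibragimov's (1956) characterization of log-concavity through preservation of unimodality.

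Suppose that, for some prior, $e$ is not quasi-concave on $\mathbb R$. By continuity, there are $t_1<t_2<t_3$ with $e(t_1)=e(t_3)=d>e(t_2)$. Give these types probabilities $(1-\epsilon)/2$, $\epsilon$ and $(1-\epsilon)/2$. Selling full information at price $d$ earns $(1-\epsilon)d$. Feasible single-peaked payments satisfy $\min\{p(t_1),p(t_3)\}\le p(t_2)\le e(t_2)$, so they earn at most
$$(1-\epsilon)\frac{d+e(t_2)}2+\epsilon\,e(t_2).$$
This is strictly less for small $\epsilon$.

It remains to assume that $e$ is quasi-concave for every prior on at most three states, and to show that $\nu$ is then a point mass or has a log-concave density.

Since the actions are bounded, $\nu$ is finite. Let $N(y)=\nu((-\infty,y])$. Subtracting a linear function from $\Phi$ changes no value, so we may assume that its right derivative is $N$.

Consider the mean-zero prior with probability $\delta$ on $-\eta(1-\delta)/\delta$ and probability $(1-\delta)/2$ on each of $\eta\pm\epsilon$. As $\delta\to0$, the first state contributes the constant $\max\{-\eta,0\}\,\nu(\mathbb R)$ to $e(-y)$. Pointwise limits preserve quasi-concavity. Taking $\eta=\lambda\epsilon^2/2$, we conclude that
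$$S_{\epsilon,\lambda}(y)=\frac{\Phi(y+\eta+\epsilon)+\Phi(y+\eta-\epsilon)-2\Phi(y)}{\epsilon^2}$$
is quasi-concave for all $\epsilon>0$ and $\lambda\in\mathbb R$. On the full-measure set $Y$ where $N$ has a finite derivative $k$, it converges to $k+\lambda N$ as $\epsilon\to0$.

*Suppose $\nu$ has a singular part.* At almost every point $y$ with respect to that part,
$$S_{\epsilon,0}(y)\ge\frac{\nu([y-\epsilon/2,\,y+\epsilon/2])}{2\epsilon}\to\infty.$$
Two such points would force an infinite limit everywhere between them, which is impossible on $Y$. So the singular part is one atom, at a point $y_0$, and $S_{\epsilon,\lambda}(y_0)\to\infty$ for every $\lambda$. By quasi-concavity, $k+\lambda N$ is nondecreasing on $Y$ to the left of $y_0$ and nonincreasing to the right, for every $\lambda$. This forces $N$ to be constant on each side. Thus $\nu$ is a point mass.

*Suppose $\nu$ has density $k$.* Take $y_1<y_2<y_3$ in $Y$, write $k_i=k(y_i)$ and $N_i=N(y_i)$, and assume $N_1<N_3$. Choose $\lambda$ so that $k_1+\lambda N_1=k_3+\lambda N_3$. Quasi-concavity gives
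$$k_2\ge\frac{(N_3-N_2)k_1+(N_2-N_1)k_3}{N_3-N_1}.$$
Hence $k=\chi(N)$ almost everywhere on $\{0<N<\nu(\mathbb R)\}$, for a concave function $\chi\ge0$ on $(0,\nu(\mathbb R))$. Since $\chi$ is not identically zero, it is positive and continuous. So $N$ is continuously differentiable on that set, with $N'=\chi(N)>0$. The right derivative of $\log\chi(N)$ is $\chi'_+(N)$, which is nonincreasing. Therefore $\nu$ has a log-concave density. ∎
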